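# The Minimax Regret of Posterior-Based Estimation under the Minimum Error Entropy Criterion

Claude

*Autonomous unpublished manuscript*

*Abstract*— **Classical Bayes estimates are functionals of the posterior distribution. The minimum error entropy (MEE) estimate is known to be such a functional when the posteriors are unimodal and rotationally symmetric, and its form in general has been an open question. We prove that, for every Rényi order $0<\alpha<\infty$, no functional of the posterior, even a randomized one, comes within a bounded amount of the minimum for all models. We then determine the size of the loss for integer-valued parameters and for densities of unit resolution. Let $h$ bound the conditional entropy of the parameter, and let $i$ bound the excess of the minimum error entropy over it. When $h$ and $i$ grow in proportion, the minimax regret for Shannon entropy is asymptotic to $\min_{k\in\mathbb N}[h/k+(k+1)i/2]$. In the same limit it is $\sqrt{2hi}+O_\alpha(i)$ for $1<\alpha<\infty$. For $\alpha<1$ it is infinite. The upper bounds are attained by explicit rules. For integer-valued parameters we also find the best approximation factor of a deterministic rule: it is $\alpha/(\alpha-1)$ for $\alpha>1$, attained by the conditional mode, and it is infinite for Shannon entropy.**

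## I. INTRODUCTION

Let $X$ be an unknown parameter and $Y$ an observation with distribution $F$. We call the pair a *model*, and write $p_y$ for the posterior density or mass function of $X$. The error of an estimate $g(Y)$ has the law

$$p^g(x)=\int p_y(x+g(y))\,dF(y).$$

Its $\alpha$-order information potential is $V_\alpha=\int (p^g)^\alpha$, with a sum in the discrete case. Its Rényi entropy is $H_\alpha=(1-\alpha)^{-1}\log V_\alpha$, and $H_1$ denotes Shannon entropy. The MEE criterion [15, 17] seeks

$$H_\alpha^*=\inf_g H_\alpha(X-g(Y)).$$

A Bayes risk is linear in $p^g$, so it can be minimized for each $y$ separately. The optimal estimate is then a fixed functional of $p_y$, such as its mean, median or mode. Entropy is not linear in $p^g$, and the best shift for one posterior may depend on all the others.

Under symmetry this difficulty disappears. Otáhal [14] proved that the conditional mean minimizes Shannon entropy for finite mixtures of isotropic unimodal densities, and gave a counterexample without isotropy. Chen and Geman [5] treated arbitrary mixtures of unimodal densities that are symmetric, or rotation invariant in higher dimensions. The discrete problem was studied in [7]. Chen, Wang, Zheng and Príncipe [4] extended [5] to every Rényi order. They listed the posterior functionals that are optimal for the standard risks, and asked what the optimal MEE estimate is in the general case.

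We show that no posterior functional answers this question, even up to an additive constant. We also find how close such a functional can come. Two quantities govern the answer. The first is Arimoto's conditional entropy [1],

$$h_\alpha=\frac{\alpha}{1-\alpha}\log \mathbb E\|p_Y\|_\alpha,\qquad h_1=H_1(X\mid Y).$$

The second is $i_\alpha=H^*_\alpha-h_\alpha$, which measures how far the posteriors are from being translates of each other. It is nonnegative by Minkowski's inequality, its reverse form, or concavity, according to the order. By [17], $i_1$ is the least mutual information between the error and the observation. Table 1 summarizes the results.

| Order | Minimax regret of posterior rules | Best factor of a deterministic rule |
|---|---|---|
| $0<\alpha<1$ | infinite | infinite |
| $\alpha=1$ | $\min_k[h/k+(k+1)i/2]$ | infinite |
| $1<\alpha<\infty$ | $\sqrt{2hi}+O_\alpha(i)$ | $\alpha/(\alpha-1)$, by the mode |

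Table 1. The finite regrets are to first order as $h,i\to\infty$ in proportion, for the two classes of models defined in Section II. The last column concerns integer-valued $X$.

Several of our tools come from other subjects. The upper bound uses correlated sampling [2], in the exponential form of Li and El Gamal [10, Remark 1]. We apply it to the differences between posterior samples, because these do not depend on the unknown alignment. Agreeing on a shift without communication has been studied, with a different objective, in [3]. The lower bounds use Shamir's secret sharing [16], a variant of the leftover hash argument [6], and hypercontractivity [8, 13]. Fourier analysis was used to limit stable maps on quotient spaces in [9].

## II. MAIN THEOREMS AND THE PROOFS

Logarithms are natural, and $\beta=\alpha/(\alpha-1)$ when $\alpha>1$. Fix a dimension $n\ge1$ and either of the following classes of models.

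* *Discrete models:* $X$ and its estimates lie in $\mathbb Z^n$.
* *Continuous models:* $X\in\mathbb R^n$, and the posteriors have *unit resolution*, meaning that $p_y(x)\le\int_{[-1,1]^n}p_y(x+u)\,du$ for almost every $x$.

The second class includes histograms on unit cubes and Gaussian mixtures whose covariances are at least the identity. Any other resolution reduces to this one by a change of units. No symmetry or unimodality is assumed.

A *posterior rule* is a measurable map $T(p,\omega)$ from a distribution $p$ and a random seed $\omega$ to an estimate. The seed has a fixed law and is independent of $(X,Y)$. The rule is *deterministic* if it ignores the seed. Each value of $\omega$ gives an ordinary estimate $g_\omega(y)=T(p_y,\omega)$. The risk of $T$ is

$$\mathcal H_1(T)=\mathbb E_\omega H_1(X-g_\omega(Y)),\qquad 
\mathcal H_\alpha(T)=\frac1{1-\alpha}\log\mathbb E_\omega V_\alpha(X-g_\omega(Y)).$$

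For $h,i>0$, define the minimax regret and the function $r$ by

$$R_\alpha(h,i)=\inf_T\ \sup_{h_\alpha\le h,\ i_\alpha\le i}\big[\mathcal H_\alpha(T)-H_\alpha^*\big],\qquad 
r(h,i)=\min_{k\in\mathbb N}\Big[\frac hk+\frac{(k+1)i}2\Big].$$

**Theorem 1.** *The following hold for each of the two classes of models.*

*a) Let $1\le\alpha<\infty$ and $k\in\mathbb N$. There is an explicit rule $T_k$ such that every model with $H^*_\alpha<\infty$ satisfies*

$$\mathcal H_\alpha(T_k)-H^*_\alpha\le\frac{h_\alpha}k+\frac{(k+1)i_\alpha}{2}+C_{\alpha,n}\,k\log(2+H_\alpha^*).\tag{1}$$

*b) For all $h,i>0$, we have $\lim_{t\to\infty}R_1(th,ti)/t=r(h,i)$.*

*c) For $1<\alpha<\infty$ and $h,i>0$, every limit point of $R_\alpha(th,ti)/t$ as $t\to\infty$ lies in*

$$\big[\sqrt{2hi}-(3\lceil\alpha\rceil+1)i,\ \ \sqrt{2hi}+i\big].$$

*d) For $0<\alpha<1$, we have $R_\alpha(h,i)=\infty$ for all $h,i>0$.*

*Remark:* It follows that every posterior rule has unbounded regret, for every $0<\alpha<\infty$. This covers the Bayes estimate for any fixed loss and fixed way of breaking ties. The proof needs only finitely many observations and histogram posteriors on the line.

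**Theorem 2.** *Consider discrete models with $H^*_\alpha<\infty$.*

*a) For $1\le\alpha<\infty$, the rule that outputs a posterior sample has $\mathcal H_\alpha\le2H^*_\alpha$. For $\alpha=1$, no posterior rule achieves a smaller factor.*

*b) For $1<\alpha<\infty$, the conditional mode has $\mathcal H_\alpha\le\frac{\alpha}{\alpha-1}H_\alpha^*$, and no deterministic rule achieves a smaller factor. For $\alpha=1$, no deterministic rule achieves a finite factor. Both lower bounds in this part persist under the restriction $i_\alpha\le\varepsilon$, for any $\varepsilon>0$.*

### A. Reductions

We use two elementary facts about discrete variables. Applying a function cannot increase $H_\alpha$. Adjoining a variable with $L$ values increases it by at most $\log L$.

**Lemma 1.** *a) If $X_0$ is discrete and $U$ is independent of $(X_0,Y)$ and uniform on $[0,1)^n$, then $X_0+U$ and $X_0$ have the same $h_\alpha$ and $H^*_\alpha$. Each rule for $X_0+U$ induces a rule for $X_0$ with the same risk.*

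*b) For a continuous model and $\alpha\ge1$, replacing $X$ and $g$ by $\lfloor X\rfloor$ and $\lfloor g\rfloor$ changes $h_\alpha$ and each error entropy by at most $n\log6$.*

*c) Let $\Gamma$ be a product of $d$ finite cyclic groups. Models on $\Gamma$ embed in models on $\mathbb Z$ so that $h_\alpha$ is unchanged and $H_\alpha^*$ increases by at most $d\log2$. Each rule on $\mathbb Z$ induces a rule on $\Gamma$ whose risk is larger by at most $d\log 2$.*

*Proof of Lemma 1:* a) For $j\in\mathbb Z^n$ and $\theta\in[0,1)^n$, the density of $X_0+U-g$ at $j+\theta$ is the mass of $X_0-\lfloor\theta+g\rfloor$ at $j$. Include a uniform $\theta$ in the seed.

b) Unit resolution is preserved by translating and mixing. Let a density $P$ of unit resolution give mass $m_j$ to the unit cube at $j$. On that cube $P\le3^n\bar m_j$, where $\bar m$ is the average of $3^n$ translates of $m$. Hölder's inequality, or Gibbs' inequality if $\alpha=1$, gives $H_\alpha(P)\ge H_\alpha(m)-n\log3$. Jensen's inequality gives $H_\alpha(P)\le H_\alpha(m)$. Finally, $\lfloor X\rfloor-\lfloor g\rfloor-\lfloor X-g\rfloor\in\{0,1\}^n$.

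c) Identify $\Gamma$ with $\{0,\dots,|\Gamma|-1\}$ by mixed-radix expansion, and reduce integer estimates modulo $|\Gamma|$. The error in $\Gamma$ is a function of the integer error and $d$ borrow bits. For estimates in $\{0,\dots,|\Gamma|-1\}$, the converse also holds.

Q.E.D. (Lemma 1)

Thus the upper bound need only be proved for discrete models, and the lower bounds only on finite groups with a bounded number of cyclic factors. Lower bounds on $\mathbb Z$ pass to $\mathbb Z^n$ through the first coordinate.

### B. The upper bound

The *pattern* of a tuple $(x_1,\dots,x_j)$ is $(x_2-x_1,\dots,x_j-x_1)$. For a mass function $u$, let $\pi_u^j$ be the law of the pattern of $j$ independent samples from $u$. This law is unchanged when $u$ is translated.

Let the seed contain an independent mean-one exponential variable $\xi_v$ for every pattern $v$, and one uniform variable. Define the rule $T^{(j)}$ on input $u$ as follows.

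1. Select the pattern $v$ minimizing $\xi_v/\pi^j_u(v)$.
2. Use the uniform variable to output a draw of $x_1$, conditioned on the pattern being $v$.

For $\alpha=1$, the rule $T_k$ draws $j$ uniformly from $\{1,\dots,k\}$ and applies $T^{(j)}$ to the posterior $p$.

For $\alpha>1$, it also draws $\ell\ge0$ with probability $1/((\ell+1)(\ell+2))$. It then applies $T^{(j)}$ to the uniform law on

$$A_\ell(p)=\{x:e^{-\ell-1}<p(x)\le e^{-\ell}\},$$

and outputs $0$ if this set is empty. Both $j$ and $\ell$ are part of the seed.

**Lemma 2.** *Let $w$ be a measure of mass at most one, and let $u_y$ be mass functions. Compute $\mathcal H_\alpha(T^{(j)})$ from the error measure*

$$P_\omega(x)=\int u_y\big(x+T^{(j)}(u_y,\omega)\big)\,dw(y).$$

*Fix an estimate $g$, and let $Q_0(dy,x)=u_y(x+g(y))\,dw(y)$. For a probability law $Q$ of a pair $(Y,E)$, put*

$$\bar H=H_Q(E)+\beta\,\mathrm{KL}(Q\|Q_0),\qquad 
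\bar h=-\mathbb E_Q\log u_Y(E+g(Y))+\beta\,\mathrm{KL}(Q_Y\|w).$$

*Here $H_Q$ is Shannon entropy under $Q$. If $\alpha=1$, require $Q=Q_0$ and omit all divergence terms. If $\alpha\ge1$ and $\bar H<\infty$, then*

$$\frac1k\sum_{j=1}^k\mathcal H_\alpha(T^{(j)})\le\bar H+\frac{\bar h}k+\frac{k+1}2(\bar H-\bar h)+\log\big(2e(k\bar H+2)\big).\tag{2}$$

*Proof of Lemma 2:* Write $\pi_y^j=\pi_{u_y}^j$, and define

$$G(v,x,s)=\int\frac{\pi_y^{j+1}(v,x)}{\pi^j_y(v)}\,e^{-s/\pi_y^j(v)}\,dw(y),\qquad s>0,$$

with a zero integrand where $\pi_y^j(v)=0$. Averaging $P_\omega(x)$ over the uniform variable gives $\sum_vP^v(x)$, where

$$P^v(x)=\int\mathbf 1\{v\text{ is selected for }y\}\,\frac{\pi_y^{j+1}(v,x)}{\pi^j_y(v)}\,dw(y).$$

Given $\xi_v=s$, the pattern $v$ is selected with probability $\exp(s-s/\pi_y^j(v))$. Hence $\mathbb E[P^v(x)\mid\xi_v=s]=e^sG(v,x,s)$.

Let $\psi(a)=a^\alpha$, or $\psi(a)=a\log a$ if $\alpha=1$. This function is convex and superadditive, and $e^{-s}\psi(e^sa)\ge\psi(a)$. Therefore

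$$\mathbb E\sum_x\psi(P_\omega(x))\ge\sum_{v,x}\int_0^\infty\psi(G(v,x,s))\,ds.$$

That is, $\mathcal H_\alpha(T^{(j)})\le H_\alpha(G)$, with counting measure in $(v,x)$ and Lebesgue measure in $s$. Since $G$ is unchanged by translating each $u_y$, we may now assume $g=0$.

Under $Q$, draw $E_1,E_2,\dots$ independently given $Y$, each with the conditional law of $E$. Let $\Pi_j$ be the pattern of the first $j$ of them. Put

$$\Delta_0=\mathrm{KL}(Q_Y\|w),\qquad \Delta=\mathbb E_Q\mathrm{KL}(Q_{E|Y}\|u_Y),\qquad c=-\mathbb E_Q\log u_Y(E),$$

$$c_j=-\mathbb E_Q\log\pi_Y^j(\Pi_j),\qquad \delta_j=\mathbb E_Q\mathrm{KL}(Q_{\Pi_j|Y}\|\pi_Y^j).$$

Then $c_1=0$ and $c_j\le jc$. Data processing and conditional independence give $\delta_j\le j\Delta$ and $I(\Pi_j;Y)\le jI(E;Y)$. Also

$$H_Q(\Pi_j)=I(\Pi_j;Y)+c_j-\delta_j,\qquad \bar H-\bar h=I(E;Y)+(\beta-1)\Delta\ge0.$$

Let $S$ be $\pi_Y^j(\Pi_j)$ times an independent mean-one exponential variable. Let $G'$ be the joint density of $(\Pi_{j+1},S)$. The same construction under $Q_0$ produces $G$, so $\mathrm{KL}(G'\|G)\le\Delta_0+\delta_{j+1}$. Jensen's inequality gives

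$$H_\alpha(G)\le H_1(G')+\beta\,\mathrm{KL}(G'\|G).$$

For $\alpha=1$ we simply have $G'=G$.

Next, $\mathbb E\log S\le-c_j$ and $\mathbb E|\log S|\le c_j+2$. The Laplace law maximizes entropy for a given absolute moment, so

$$H_1(S)=\mathbb E\log S+H_1(\log S)\le-c_j+\log(2e(c_j+2)).$$

Using $H_1(G')\le H_Q(\Pi_{j+1})+H_1(S)$, we obtain, for $j\le k$,

$$\mathcal H_\alpha(T^{(j)})\le(j+1)(\bar H-\bar h)+\beta\Delta_0+c_{j+1}-c_j+\log(2e(kc+2)).$$

Average over $j$. The differences $c_{j+1}-c_j$ telescope to $c_{k+1}\le(k+1)c$. Since $\Delta_0\ge0$ and $\bar h=c+\beta\Delta_0\le\bar H$, this gives (2).

Q.E.D. (Lemma 2)

*Proof of Theorem 1 a):* For $\alpha=1$, take $w=F$ and $u_y=p_y$. Then $\bar h=h_1$ and $\bar H=H_1(X-g(Y))$. Let $\bar H$ decrease to $H_1^*$.

For $\alpha>1$, choose $g$ with $H:=H_\alpha(p^g)\le H^*_\alpha+1$. Write $p^g=\sum_\ell P_\ell$, where $P_\ell$ is the contribution of the sets $A_\ell(p_y)$. We have

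$$\|p^g\|_\alpha=e^{-H/\beta},\qquad \|P_\ell\|_\alpha\le e^{-\ell/\beta}.$$

So for $L=H+O_\alpha(1)$, some $\ell\le L$ satisfies $\|P_\ell\|_\alpha\ge\|p^g\|_\alpha/(2L+2)$.

Fix this $\ell$. Let $u_y$ be uniform on $A_y=A_\ell(p_y)$, and put $dw=e^{-\ell-1}|A_y|\,dF$. The marginal $P$ of $E$ under $Q_0$ satisfies $P\ge P_\ell/e$. Choose

$$Q(dy,x)=Q_0(dy,x)\,P(x)^{\alpha-1}/\|P\|_\alpha^\alpha.$$

Direct substitution gives

$$\bar H=-\beta\log\|P\|_\alpha\le H^*_\alpha+O_\alpha(\log(2+H^*_\alpha)).$$

By Jensen's inequality,

$$\bar h\ge-\beta\log\int|A_y|^{-1/\beta}dw\ge-\beta\log\mathbb E\|p_Y\|_\alpha=h_\alpha.$$

The right side of (2) increases with $\bar H$ and does not increase with $\bar h$, so these bounds may be substituted.

When the seed selects $\ell$ and $j$, the error law of $T_k$ dominates the measure $P_\omega$ of Lemma 2. The arithmetic–geometric mean inequality then bounds $\mathcal H_\alpha(T_k)$ by the left side of (2) plus $(\alpha-1)^{-1}\log((\ell+1)(\ell+2))$. This proves (1).

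Q.E.D. (Theorem 1 a)

### C. The lower bound for Shannon entropy

The construction below hides $K$ shifts. The $m$-th shift is shared so that $m$ pieces of the posterior are needed to fix it. Two observations have a piece in common only with probability of order $1/q$.

**Proposition 1.** *Fix $K\in\mathbb N$ and $\varepsilon>0$, and put $D=K(K+1)/2$. For all sufficiently large primes $q$ and every rule $T$ on $\Gamma=\mathbb F_q^{D+1}$, there is a model with finitely many observations such that*

$$h_1=(D-K)\log q+O_{\varepsilon,K}(1),\qquad \mathcal H_1(T)\ge(D+1-\varepsilon)\log q,$$

*and some estimate has an error taking at most $q^{D-K+1}$ values.*

*Proof of Proposition 1:* Let $\mathcal P_m$ be the polynomials over $\mathbb F_q$ of degree less than $m$. Identify $\Gamma$ with $\mathbb F_q\times\mathcal V$, where $\mathcal V=\mathcal P_1\times\dots\times\mathcal P_K$. For $f\in\mathcal V$, write $f(s)=(f_1(s),\dots,f_K(s))$. Fix a small $\eta>0$ and put $M=\lceil\eta^{-2}\rceil$.

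Each table $c=(c_s)_{s\in\mathbb F_q}$ with $c_s\in\mathbb F_q^K$ defines a model. The observation $Y=(s_1,\dots,s_M,\tau)$ is uniform on $\mathbb F_q^M\times\mathcal V$. Choose $s=s_a$ for a uniform index $a$, and choose $f$ uniformly subject to $f(s)=c_s$. Set

$$X=(s,f+\tau).$$

The conditional entropy is as claimed, and the estimate $(0,\tau)$ leaves $q^{D-K+1}$ possible errors. The posterior is determined by the *data* $(s_a,c_{s_a}+\tau(s_a))_{a\le M}$.

Fix the seed. Let $Z$ be the output of the rule minus $(0,\tau)$, so that the error is $(s,f)-Z$. Denote its law, given $c$, by $P$. Let $P'$ be the law obtained when $s$ is instead uniform and independent of $Y$. Since the $s_a$ are independent given $c$,

$$\mathrm{KL}(P\|P')\le I(s;Z)\le\frac1M\sum_aI(s_a;Z)\le\frac{(D+1)\log q}M.\tag{3}$$

Put $J=\{s_1,\dots,s_M\}$. Let $P''$ be the part of $P'$ coming from $s\notin J$. The remaining part has mass at most $M/q$. We claim that, for a uniformly random table,

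$$\mathbb E_c\,|\Gamma|\sum_xP''(x)^2\le C(K,M).\tag{4}$$

Write a character of $\Gamma$ as $\chi(s,f)=\zeta^{\lambda_0s+\Lambda(f)}$, where $\zeta=e^{2\pi\sqrt{-1}/q}$ and $\Lambda$ is linear. Averaging over $f$ shows that $s$ contributes to $\widehat{P''}(\chi)$ only if $\Lambda(f)=\lambda\cdot f(s)$ for all $f$ and some $\lambda\in\mathbb F_q^K$. Evaluation on constant polynomials determines $\lambda$ from $\Lambda$.

If $\lambda=0$, then $|\widehat{P''}(\chi)|\le M/q$ except at the trivial character. These characters contribute at most $1+M^2/q$ to the sum of squares. Otherwise let $m$ be the largest index with $\lambda_m\ne0$. Let $Y',J',Z'$ be an independent copy of $Y,J,Z$ given $c$.

*Case $m\ge2$.* The functional $\Lambda$ determines $s$, and there are at most $q^{m+2}$ such characters. For each of them,

$$\mathbb E_c|\widehat{P''}(\chi)|^2=q^{-2}\,\mathbb E\big[\mathbf 1\{s\notin J\cup J'\}\chi(Z'-Z)\big].$$

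Condition on the labels of both observations, and suppose that $s\notin J\cup J'$ and $|J\cap J'|<m$. Choose $\varphi\in\mathcal P_m$ vanishing on $J\cap J'$ with $\varphi(s)=1$. Make the substitution

$$\tau_m\mapsto\tau_m+\varphi,\qquad c_{b,m}\mapsto c_{b,m}-\varphi(b)\quad(b\in J).\tag{5}$$

It preserves the uniform law and the data of both observations. It multiplies $\chi(Z'-Z)$ by $\zeta^{\lambda_m}\ne1$, so the conditional expectation vanishes. Since $\Pr(|J\cap J'|\ge m)\le(M^2/q)^m$, these characters contribute at most $M^{2m}$ in total.

*Case $m=1$.* There are at most $q^2$ such characters. With independent uniform $s,s'$,

$$\mathbb E_c|\widehat{P''}(\chi)|^2=\mathbb E\big[\mathbf 1\{s\notin J,\ s'\notin J'\}\,\zeta^{\lambda_0(s-s')+\lambda_1(c_{s,1}-c_{s',1})}\chi(Z'-Z)\big].$$

If $s\ne s'$, averaging over $c_s$ or $c_{s'}$ gives zero unless $s\in J'$ and $s'\in J$. If $s=s'$, substitution (5) with $\varphi=1$ gives zero unless $J\cap J'\ne\emptyset$. The remaining events have probability at most $2M^2/q^2$. Parseval's identity now proves (4).

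By Markov's inequality, $|\Gamma|\sum P''(x)^2\le\log q$ for all but an $o(1)$ fraction of tables. For such a table put $W=\{x:P(x)>q^\eta/|\Gamma|\}$. Then $|W|\le q^{-\eta}|\Gamma|$, so for large $q$ the Cauchy–Schwarz inequality gives

$$P'(W)\le M/q+\sqrt{q^{-\eta}\log q}\le q^{-\eta/3}.$$

Data processing gives $P(W)\log(1/P'(W))\le\mathrm{KL}(P\|P')+\log2$. By (3), $P(W)\le3(D+1)\eta+o(1)$. Hence

$$H_1(P)\ge(1-P(W))(D+1-\eta)\log q\ge(D+1-O_K(\eta)-o(1))\log q.$$

All bounds are uniform in the rule and the seed. Take $\eta$ small, average over the seed and the table, and choose a table attaining at least the average.

Q.E.D. (Proposition 1)

### D. The lower bound for orders greater than one

For $\alpha>1$, a rule gains by aligning even a small fraction of the mass. We therefore need posteriors with many more pieces, and bounds on higher moments.

In this subsection, norms and inner products are taken with respect to uniform probability measures. For a real function $f$ on a finite power of $\mathbb F_q$, write $f=\sum_Bf^{=B}$, where $f^{=B}$ collects the characters supported exactly on the coordinates $B$. Put $\mathcal N_\rho f=\sum_B\rho^{|B|}f^{=B}$ and $f^{\le d}=\sum_{|B|\le d}f^{=B}$. Let $f_{B\to x}$ be the restriction that fixes the coordinates in $B$ to $x$. We quote two inequalities.

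**(H1)** [13, Ch. 10, General Hypercontractivity Theorem] If $u>2$ and $0\le\rho\le(u-1)^{-1/2}q^{1/u-1/2}$, then $\|\mathcal N_\rho f\|_2\le\|f\|_{u/(u-1)}$.

**(H2)** [8, Theorem 1.4, with $r=4$] If $u\ge2$, $\rho=(\log u)/(128u)$, and $\|f_{B\to x}\|_2\le4^{|B|}\|f\|_2$ for all $B,x$, then $\|\mathcal N_\rho f\|_u\le\|f\|_2$.

**Lemma 3.** *Let $a=(a_{s,b})$ be a uniformly random $M\times q$ array over $\mathbb F_q$. For each $\mathbf b\in\{1,\dots,q\}^M$, let $\Phi_{\mathbf b}$ be a $[0,1]$-valued function of the entries $(a_{s,b_s})_s$, with mean at most $q^{-m}$, where $m\in\mathbb N$. Put $\Phi=\mathbb E_{\mathbf b}\Phi_{\mathbf b}$, with $\mathbf b$ uniform. For every $A>0$ and all primes $q\ge q_0(m,A)$,*

$$\Pr(\Phi>q^{1-m})\le q^{-A}.$$

*Proof of Lemma 3:* Say that $\mathbf b$ *selects* the positions $(s,b_s)$. Fix $d$, and fix the entries in a set $B$ of at most $d$ positions. Condition on the set $B'\subseteq B$ of positions selected. This event has probability at most $q^{-|B'|}$.

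Under this conditioning the $b_s$ remain independent. Each position outside $B$ is selected with probability at most $1/(q-d)\le2/q$. The restricted function $\Phi'_{\mathbf b}$ has mean at most $q^{|B'|-m}$.

The coefficient of $\Phi'_{\mathbf b}$ at a character $\chi$ vanishes unless the whole support of $\chi$ is selected. Thus, by Cauchy–Schwarz,

$$\big|\mathbb E_{\mathbf b}\widehat{\Phi'_{\mathbf b}}(\chi)\big|^2\le(2/q)^{|\operatorname{supp}\chi|}\,\mathbb E_{\mathbf b}\big|\widehat{\Phi'_{\mathbf b}}(\chi)\big|^2.\tag{6}$$

Sum over $\chi$ and apply (H1) with $u=4m$ and $\rho=\sqrt{2/q}$, which is allowed for large $q$. Summing over $B'$ then gives

$$\|\Phi_{B\to x}\|_2\le\sum_{B'\subseteq B}q^{-|B'|}q^{(|B'|-m)(1-1/(4m))}\le\gamma:=2^dq^{1/4-m}.\tag{7}$$

Inequality (6) with $B=\emptyset$ also gives $\|\Phi-\Phi^{\le d}\|_2^2\le(2/q)^d$.

Now fix any $u\ge2$ and take $\rho$ from (H2). Put $f=\mathcal N_\rho^{-1}\Phi^{\le d}$ and $\eta=(2/\rho)^d\gamma$. Let $\mathcal E_B$ average over the coordinates in $B$, and put $\mathcal L_B=\prod_{j\in B}(\mathrm{id}-\mathcal E_j)$.

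For $|B|\le d$, (7) gives $\|(\mathcal L_B\Phi)_{B\to x}\|_2\le2^d\gamma$. Passing from $\Phi$ to $f$ multiplies the orthogonal components of this restriction by numbers in $[0,\rho^{-d}]$. Hence $\|(\mathcal L_Bf)_{B\to x}\|_2\le\eta$. This also holds for $|B|>d$, because then $\mathcal L_Bf=0$.

The identity $f=\sum_{B'\subseteq B}\mathcal E_{B\setminus B'}\mathcal L_{B'}f$ now yields $\|f_{B\to x}\|_2\le2^{|B|}\eta$ for every $B$. So $f+2\eta$ has norm between $\eta$ and $3\eta$ and satisfies the hypothesis of (H2). We conclude that $\|\Phi^{\le d}\|_u\le5\eta$. By Markov's inequality,

$$\Pr(\Phi>q^{1-m})\le O_{d,u}(q^{-3u/4})+4q^{2m-2}(2/q)^d.$$

Choose $u$ and $d$ large in terms of $m$ and $A$.

Q.E.D. (Lemma 3)

**Proposition 2.** *Fix $\alpha>1$ and $K\in\mathbb N$, and put $N=\lceil\alpha\rceil$. For all sufficiently large primes $q$ there is a product $\Gamma$ of $K(K+1)/2+1$ cyclic groups with the following property. For every rule $T$ on $\Gamma$, some model with finitely many observations satisfies*

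$$h_\alpha\le\tfrac12(K+2N)^2\log q,\qquad i_\alpha\le\log q,\qquad 
\mathcal H_\alpha(T)-H_\alpha^*\ge(K-N)\log q-O_{K,N}(1).$$

*Proof of Proposition 2:* Put $M=q^{2NK+1}$, $\mathcal V=\mathbb F_q^1\times\dots\times\mathbb F_q^K$ and $\Gamma=\mathbb Z_M\times\mathcal V$. For each $s\in\mathbb Z_M$, choose the following independently and uniformly:

* nonzero linear functionals $L_{s,m}$ on $\mathbb F_q^m$, for $m\le K$;
* vectors $c_{s,1},\dots,c_{s,q}\in\mathbb F_q^K$.

Write $L_sf=(L_{s,m}f_m)_{m\le K}$. Each choice of $(L,c)$ defines a model. The observation $Y=(\mathbf b,\tau)$ is uniform on $\{1,\dots,q\}^M\times\mathcal V$. Set $X=(s,f+\tau)$, where $s$ is uniform and $f$ is uniform subject to $L_sf=c_{s,b_s}$.

Each posterior is uniform on $|\Gamma|q^{-K}$ points, so

$$h_\alpha=\log|\Gamma|-K\log q=\big(K(K-1)/2+2NK+1\big)\log q.$$

The estimate $(0,\tau)$ has an error supported on at most $q$ times as many points. This proves the first two assertions.

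Relative to uniform measure on $\Gamma$, the density of $(s,f)$ given $\mathbf b$ is

$$\sigma_{\mathbf b}(s,f)=q^K\mathbf 1\{L_sf=c_{s,b_s}\}.$$

Put $\sigma=\mathbb E_{\mathbf b}\sigma_{\mathbf b}$. Fix the seed, and let $Z=(Z_0,Z_1,\dots,Z_K)$ be the output of the rule minus $(0,\tau)$. Given $(L,c)$, define

$$P(x)=\mathbb E_Y\,\sigma_{\mathbf b}(x+Z),\qquad \widetilde P(x)=\mathbb E_Y\,\sigma(x+Z).$$

The first is the error density. Below, *with high probability* means outside a set of $(L,c)$ of probability $O(q^{-A})$, for any prescribed $A$, uniformly in the rule and the seed.

*Step 1: each hidden shift remains spread out.* Fix $L$, an index $1\le m\le K$, a point $x\in\mathbb F_q^m$, and all components of $c$ except the $m$-th. Put $\Phi_{\mathbf b}=\Pr_\tau(Z_m=x)$. This is a function of the selected entries $c_{s,b_s,m}$.

The posterior is determined by $(c_{s,b_s}+L_s\tau)_s$. When the selected entries are uniform, this list is independent of $\tau_m$. So $\Phi_{\mathbf b}$ has mean $q^{-m}$. Lemma 3 and a union bound show that, with high probability,

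$$\Pr_Y(Z_m=x)\le q^{1-m}\qquad\text{for all }1\le m\le K\text{ and all }x.\tag{8}$$

*Step 2: the density $\widetilde P$ is close to flat.* For $z^1,\dots,z^N\in\Gamma$, put

$$\Psi(z^1,\dots,z^N)=\mathbb E_x\prod_{j=1}^N\sigma(x+z^j).$$

Let $e_j$ count the indices $1\le m\le K$ for which $z^j_m$ lies in the affine span of $z^1_m,\dots,z_m^{j-1}$. In particular $e_1=0$.

Expand each factor $\sigma$ as an average of $q$ indicators. Each resulting product is $q^{NK}$ times the indicator of $NK$ linear equations in the entries of $(L,c)$. Write $x=(s,f)$. The $j$-th equation in component $m$ has coefficient $f_m+z_m^j$ on one functional and $-1$ on one entry of $c$.

Suppose this equation is a linear combination of the earlier ones. Summing the coefficients over all functionals, and then over all entries of $c$, shows that $z_m^j$ lies in the affine span of the earlier $z_m$'s. The system therefore has rank at least $NK-\sum_je_j$.

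Requiring the functionals to be nonzero increases probabilities by a factor of at most $(1-1/q)^{-NK}\le2$. Hence $\mathbb E_{L,c}\Psi\le2q^{\sum_je_j}$.

Changing the choices made for a single $s$ changes $\Psi$ by at most $Nq^{NK}/M$. By the bounded differences inequality [12], $\Psi$ exceeds its mean by more than one with probability at most $\exp(-2q/N^2)$. There are only polynomially many tuples. So, with high probability,

$$\Psi(z^1,\dots,z^N)\le3q^{\sum_je_j}\qquad\text{for all }z^1,\dots,z^N.\tag{9}$$

Assume (8) and (9), and take independent copies $Z^1,\dots,Z^N$ of $Z$. Each affine span above has at most $q^{N-2}$ points. Also, $e_j$ is at most the largest index that it counts. Therefore

$$\mathbb E\big[q^{e_j}\mid Z^1,\dots,Z^{j-1}\big]\le1+\sum_{m=1}^Kq^m\,q^{N-2}\,q^{1-m}=1+Kq^{N-1}.$$

It follows that

$$\|\widetilde P\|_N^N=\mathbb E\,\Psi(Z^1,\dots,Z^N)\le3(1+Kq^{N-1})^{N-1}.\tag{10}$$

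*Step 3: passing from $\widetilde P$ to $P$.* Choose $\varphi\ge0$ with $\|\varphi\|_{N/(N-1)}=1$ and $\langle P,\varphi\rangle=\|P\|_N$. For fixed $z$, the variable

$$\Xi_z=\langle\sigma_{\mathbf b}(\cdot+z),\varphi\rangle$$

is a sum of independent nonnegative terms, one for each $b_s$. By Hölder's inequality, each term is at most $q^K(Mq^K)^{-1/N}\le1$.

Since $e^a\le1+2a$ on $[0,1]$, we have $\mathbb E\exp(\Xi_z-2\mathbb E\Xi_z)\le1$. Thus $\mathbb E\max_z(\Xi_z-2\mathbb E\Xi_z)\le\log|\Gamma|$. Evaluating at $z=Z$ gives

$$\|P\|_N\le2\langle\widetilde P,\varphi\rangle+\log|\Gamma|\le2\|\widetilde P\|_N+\log|\Gamma|.$$

Together with (10), this shows that the information potential of the error satisfies

$$V_N=|\Gamma|^{1-N}\|P\|_N^N\le C_{K,N}\big(q^{N-1}/|\Gamma|\big)^{N-1}$$

with high probability. Always $V_N\le1$, so for large $A$ the same bound holds in expectation, with a larger constant. Average over the seed and choose $(L,c)$ attaining at most the average.

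Monotonicity of Rényi entropy and Jensen's inequality give $\mathcal H_\alpha(T)\ge\mathcal H_N(T)$. Hence

$$\mathcal H_\alpha(T)\ge\log|\Gamma|-(N-1)\log q-O_{K,N}(1).$$

Subtract $H^*_\alpha\le\log|\Gamma|-(K-1)\log q$.

Q.E.D. (Proposition 2)

### E. Completion of the proof of Theorem 1

Part a) gives $\limsup_{t\to\infty}R_\alpha(th,ti)/t\le r(h,i)$ for $\alpha\ge1$. The choice $k=\lceil\sqrt{2h/i}\rceil$ gives $r(h,i)\le\sqrt{2hi}+i$.

For the lower bounds, transfer the preceding models to $\mathbb Z$ by Lemma 1. In parts b) and c), fix a small $\varepsilon>0$ and use Bertrand's postulate to choose a prime with $\log q=(1-\varepsilon)ti+O(1)$.

*Part b).* Choose $k\in\mathbb N$ and $\theta\in[0,1]$ with

$$\frac hi=\theta\,\frac{k(k-1)}2+(1-\theta)\frac{k(k+1)}2.$$

Given $T$, mix the models of Proposition 1 for $K=k$ and $K=k+1$, with weights $\theta$ and $1-\theta$. Include the choice of model in $Y$. Then $h_1$ is the average of the two conditional entropies, and $H_1^*$ is at most the average of the two minima plus $\log2$. By concavity, $\mathcal H_1(T)$ is at least the average of the two risks.

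For large $t$ we therefore have $h_1\le th$ and $i_1\le ti$. The regret is at least

$$\big(\theta k+(1-\theta)(k+1)-\varepsilon\big)\log q-O(1).$$

Finally, $i\,(\theta k+(1-\theta)(k+1))=h/k+(k+1)i/2\ge r(h,i)$. Let $t\to\infty$ and then $\varepsilon\to0$.

*Part c).* Apply Proposition 2 with $K=\lfloor\sqrt{2h/i}\rfloor-2N$. For large $t$ the model meets both constraints. Letting $\varepsilon\to0$, the lower limit is at least

$$(K-N)i\ge\sqrt{2hi}-(3N+1)i.$$

If $K<1$, the claimed lower bound is negative and holds trivially.

*Part d).* Take the model of Proposition 1 with $K=1$. On $\mathbb Z$, some estimate has at most $4q$ possible errors, whereas $\mathcal H_1(T)\ge\frac32\log q$ for large $q$. Use this model with probability $w$, and otherwise use a point-mass posterior. Choose $w$ so that $w^\alpha(4q)^{1-\alpha}=\eta$, where $\eta>0$ is small and fixed.

Then $H^*_\alpha\le(1-\alpha)^{-1}\log(1+\eta)$, so both constraints hold. Since $H_\alpha\ge H_1$, Jensen's inequality gives

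$$\mathbb E_\omega V_\alpha\ge w^\alpha q^{3(1-\alpha)/2}=\eta\,4^{\alpha-1}q^{(1-\alpha)/2}\longrightarrow\infty.$$

Q.E.D. (Theorem 1)

### F. Proof of Theorem 2

*Part a).* Fix $g$, and let $E,E'$ be conditionally independent copies of $X-g(Y)$ given $Y$. Averaged over the seed, the error of a posterior sample has the law of $E-E'$. By convexity, its risk is at most $H_\alpha(E-E')\le H_\alpha(E,E')$.

For $\alpha=1$ this is at most $2H_1(E)$. For $\alpha>1$, return to counting-measure norms and choose $\varphi\ge0$ with $\|\varphi\|_\beta=1$ and $\mathbb E\varphi(E)=\|p^g\|_\alpha$. The joint mass function has norm at least

$$\mathbb E\,\varphi(E)\varphi(E')=\mathbb E\big[\mathbb E(\varphi(E)\mid Y)^2\big]\ge\|p^g\|_\alpha^2.$$

So again $H_\alpha(E,E')\le2H_\alpha(E)$.

For sharpness, Proposition 1 with $K=2$ gives $H_1^*\le2\log q+O(1)$ and $\mathcal H_1(T)\ge(4-\varepsilon)\log q-O(1)$.

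*Part b).* For every $g$, the error of the mode has an atom at zero of mass

$$\mathbb E\max_xp_Y(x)\ge\max_xp^g(x)\ge e^{-H_\alpha(p^g)}.$$

Its entropy is therefore at most $\beta H^*_\alpha$.

For the converse, fix a deterministic rule, a large $k$, and $L=\lceil e^{\sqrt k}\rceil$. For $x\in\{1,\dots,m\}^k$, let $T(x)$ be the output on the empirical law of $x$. The set

$$\Lambda=\{(x_1-T(x),\dots,x_k-T(x)):x\in\{1,\dots,m\}^k\}$$

has at least $m^{k-1}$ elements. By the Loomis–Whitney inequality [11], deleting a suitable coordinate $j_0$ leaves at least $m^{(k-1)^2/k}=m^{k-2+1/k}$ distinct tuples. These have at most $(2m)^{k-2}$ patterns. For large $m$, we can therefore find tuples $x^1,\dots,x^L$, integers $a_j$, and distinct integers $t_1,\dots,t_L$ such that

$$x^y_j-T(x^y)=a_j-t_y\qquad(j\ne j_0).$$

Let $Y$ and $J$ be independent and uniform on $\{1,\dots,L\}$ and $\{1,\dots,k\}$, and set $X=x_J^Y$. The estimate $g(y)=T(x^y)-t_y$ has error $a_J$ whenever $J\ne j_0$.

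For $\alpha=1$, conditioning on $J$ gives

$$H_1^*\le\log k+\frac{\log L}k,\qquad i_1\le\frac{\log L}k,\qquad \mathcal H_1(T)\ge\Big(1-\frac1k\Big)\log L.$$

Thus $i_1\to0$ and $\mathcal H_1(T)/H^*_1\to\infty$ as $k\to\infty$.

For $\alpha>1$, put $\mu=k^{-1}\sum_{j\ne j_0}\delta_{a_j}$, so that $\|\mu\|_\alpha\ge(k-1)^{1/\alpha}/k$. We have $p^g\ge\mu$ and $\|p_y\|_\alpha\le\|\mu\|_\alpha+1/k$. Hence $H^*_\alpha\le\log k+o(1)$ and $i_\alpha\to0$.

Under $T$, the part of the error law with $J\ne j_0$ has all atoms at most $1/L$. The remaining part has mass $1/k$. The error law therefore has norm at most $L^{-1/\beta}+1/k$, and $\mathcal H_\alpha(T)\ge\beta\log k-o(1)$.

Q.E.D. (Theorem 2)

## III. CONCLUSION

For general posteriors, the MEE estimate cannot be expressed as a functional of the posterior, even up to a bounded loss of entropy. For discrete models and densities of unit resolution, the unavoidable loss is governed by the conditional entropy and by the misalignment of the posteriors. We have found its exact first-order value for Shannon entropy, found it to within $O_\alpha(i)$ for $1<\alpha<\infty$, and shown that it is infinite for $\alpha<1$. Correlated sampling of difference patterns attains the upper bounds.

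The lower bounds concern rules that see one posterior at a time, and do not limit algorithms that are given the whole model. The exact first-order regret for $\alpha>1$ at a fixed ratio $h/i$ remains open.

## REFERENCES

[1] S. Arimoto, Information measures and capacity of order α for discrete memoryless channels, in *Topics in Information Theory*, North-Holland, 1977, pp. 41–52.

[2] M. Bavarian, B. Ghazi, E. Haramaty, P. Kamath, R. L. Rivest, M. Sudan, Optimality of correlated sampling strategies, arXiv:1612.01041.

[3] E. Boyle, I. Dinur, N. Gilboa, Y. Ishai, N. Keller, O. Klein, Locality-preserving hashing for shifts with connections to cryptography, *Proc. ITCS*, 2022.

[4] B. Chen, G. Wang, N. Zheng, J. C. Príncipe, An extended result on the optimal estimation under minimum error entropy criterion, arXiv preprint, January 2014.

[5] T.-L. Chen, S. Geman, On the minimum entropy of a mixture of unimodal and symmetric distributions, *IEEE Trans. Inform. Theory*, vol. 54, no. 7, pp. 3166–3174, 2008.

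[6] R. Impagliazzo, L. A. Levin, M. Luby, Pseudo-random generation from one-way functions, *Proc. STOC*, 1989, pp. 12–24.

[7] M. Janžura, T. Koski, A. Otáhal, Minimum entropy of error estimation for discrete random variables, *IEEE Trans. Inform. Theory*, vol. 42, no. 4, pp. 1193–1201, 1996.

[8] N. Keller, N. Lifshitz, O. Marcus, Sharp hypercontractivity for global functions, arXiv:2307.01356v1.

[9] S. Khot, A. Naor, Nonembeddability theorems via Fourier analysis, *Math. Ann.*, vol. 334, pp. 821–852, 2006.

[10] C. T. Li, A. El Gamal, Strong functional representation lemma and applications to coding theorems, arXiv:1701.02827.

[11] L. H. Loomis, H. Whitney, An inequality related to the isoperimetric inequality, *Bull. Amer. Math. Soc.*, vol. 55, pp. 961–962, 1949.

[12] C. McDiarmid, On the method of bounded differences, in *Surveys in Combinatorics*, Cambridge Univ. Press, 1989, pp. 148–188.

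[13] R. O'Donnell, *Analysis of Boolean Functions*, Cambridge Univ. Press, 2014.

[14] A. Otáhal, Minimum entropy of error estimate for multi-dimensional parameter and finite-state-space observations, *Kybernetika*, vol. 31, no. 4, pp. 331–335, 1995.

[15] J. C. Príncipe, *Information Theoretic Learning: Renyi's Entropy and Kernel Perspectives*, Springer, 2010.

[16] A. Shamir, How to share a secret, *Commun. ACM*, vol. 22, no. 11, pp. 612–613, 1979.

[17] H. L. Weidemann, E. B. Stear, Entropy analysis of estimating systems, *IEEE Trans. Inform. Theory*, vol. 16, no. 3, pp. 264–270, 1970.
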